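# Sharp Thresholds for Convergence of the Iterates of a Non-monotone Self-adaptive Trust Region Method with Well-Conditioned Models on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the iterates of the non-monotone self-adaptive trust region method of [1] must converge to a single point when the objective is smooth and convex with bounded level sets. The model matrices are assumed to be positive definite, bounded, and of bounded condition number. In $\mathbb R^n$ the answer is yes when the averaging weight $\eta$ is zero. It is no for every $\eta\in(0,1)$, even in one variable with exact second derivatives.

To locate the transition, we let the ratio of step length to gradient norm grow by at most a factor $\gamma\in[1,\infty]$ per iteration. In $\mathbb R^n$, convergence is then guaranteed if and only if $\eta=0$ or $\gamma\eta<1$, and in that case the path has finite length. In an infinite-dimensional Hilbert space with scalar models, weak convergence is guaranteed if and only if $\gamma<\infty$ and $1-1/\gamma\le c_0(1-\gamma\eta)$, where $c_0$ is the acceptance parameter. An example in the plane shows that the bound on the condition numbers cannot be dropped.

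## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and convex and may have many minimizers. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains its trial step $d_k$ from the sub-problem

$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{1.2}$$

The method of [1] takes its radius from the self-adaptive rule of Cui and Wu [2]. It compares trial values with the average of Gu and Mo [3], a variant of that of Zhang and Hager [4]:

$$D_0=f_0,\qquad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta<1. \tag{1.3}$$

The conclusion of [1] is that $\liminf\|g_k\|=0$.

Both ingredients remember the past. The radius may remain as large as four times the previous step, however small the gradient has become. With constant weight, $D_k-\min f$ cannot fall faster than $\eta^k$, however fast $f_k$ falls. So the radius rule can propose very long steps, and the average can accept them. Can the two together keep the iterates from converging on a convex problem?

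Earlier results do not cover such steps. In 1995, Burachik et al. [5] proved convergence of the gradient method on convex functions under inexact line searches with bounded step sizes. In 2005, Absil et al. [6] proved that bounded iterates converge for analytic $f$ under the strong descent condition

$$f_k-f_{k+1}\ge c\,\|g_k\|\,\|x_{k+1}-x_k\|. \tag{1.4}$$

Arguments of this kind use the Kurdyka–Łojasiewicz (KL) inequality, which Bolte et al. [7] showed can fail for convex functions. Qian et al. [8] treated averaged non-monotone methods, assuming the KL inequality and a decrease of order $\|d_k\|^2$.

Without the KL inequality, Manselli and Pucci [9] bounded the length of steepest descent curves. Such bounds extend to gradient steps that are short enough to give a self-contracted sequence [10, 11]. In the other direction, Bolte and Pauwels [12] constructed convex functions on which exact line search, or the continuous Newton flow, fails to converge. The recent global bounds for convex trust region methods in [13, 14] concern function values.

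We answer the question in terms of the *step multiplier* $\alpha_k=\|d_k\|/\|g_k\|$. We add to the method an optional cap that enforces $\alpha_{k+1}\le\gamma\alpha_k$, so that $\gamma=\infty$ gives the original method. Let $c_0\in(0,1)$ be the acceptance parameter, and let $\gamma_*$ be the unique root in $(1,1/\eta)$ of

$$1-1/\gamma=c_0(1-\gamma\eta), \tag{1.5}$$

where $1/0=\infty$. For smooth convex $f$ with a bounded level set, and bounded positive definite models, we obtain the following classification.

| Growth factor | $\mathbb R^n$, bounded condition numbers | Infinite-dimensional Hilbert space, $B_k=b_kI$ |
|---|---|---|
| $\gamma\le\gamma_*$ | finite length | weak convergence |
| $\gamma>\gamma_*$, and $\eta=0$ or $\gamma\eta<1$ | finite length | weak convergence can fail |
| $\eta>0$ and $\gamma\eta\ge1$ | convergence can fail | weak convergence can fail |

The middle row needs a finite-dimensional argument that tolerates oblique steps and overshooting. This is Lemma 3.4. Its averaging over directions is modelled on the mean width argument of [9], and induction on the dimension was used for self-contracted curves in [15].

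Section 2 states the algorithm. Section 3 proves the convergence results, Section 4 proves their sharpness, and Section 5 concludes.

## 2. Algorithm

For a trial step $d_k$, put

$$\mathrm{Pred}_k=q_k(0)-q_k(d_k),\qquad r_k=\frac{D_k-f(x_k+d_k)}{\mathrm{Pred}_k}. \tag{2.1}$$

**Algorithm 2.1**

**Step 1.** Choose $x_0$, $B_0$, $\Delta_0\ge\|g_0\|$, $0<c_0<c_1<1$, $0<c_2<1$, $\eta\in[0,1)$ and $\gamma\in[1,\infty]$. Set $k=0$.

**Step 2.** If $g_k=0$, stop.

**Step 3.** Let $d_k$ be the solution of (1.2), and evaluate $r_k$.

**Step 4.** If $r_k<c_0$, replace $\Delta_k$ by $c_2\Delta_k$ and return to Step 3.

**Step 5.** Set $x_{k+1}=x_k+d_k$ and $\alpha_k=\|d_k\|/\|g_k\|$. Choose $B_{k+1}$ and $\eta_{k+1}\in[0,\eta]$, update $D_{k+1}$ by (1.3), and put

$$c_3=\frac{\|d_k\|^2}{d_k^TB_{k+1}d_k},\qquad
\widehat\Delta_{k+1}=\begin{cases}\max\{c_3\|g_{k+1}\|,\,4\|d_k\|\},& r_k>c_1,\\ c_3\|g_{k+1}\|,&\text{otherwise.}\end{cases} \tag{2.2}$$

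**Step 6.** Put

$$\Delta_{k+1}=\min\{\widehat\Delta_{k+1},\ \gamma\alpha_k\|g_{k+1}\|\}, \tag{2.3}$$

increase $k$ by one, and return to Step 2.

**Remark.** For $\gamma=\infty$ this is the algorithm of [1] with zero stopping tolerance. For finite $\gamma$, (2.3) gives

$$\alpha_{k+1}\le\gamma\alpha_k. \tag{2.4}$$

Similar limits on growth appear in the radius rule of Fan and Yuan [16] and in the adaptive gradient method of [17].

## 3. Convergence of the iterates

Throughout, we suppose that the algorithm does not stop, and we use the following assumptions.

**(H1)** $f$ is convex and differentiable, $\nabla f$ is Lipschitz on bounded sets, and $\Omega=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** Each $B_k$ is symmetric positive definite, and $\|B_k\|\le M$ for some constant $M$.

**(H3)** $\|B_k\|\,\|B_k^{-1}\|\le\kappa$ for some constant $\kappa$.

Assumption (H3) allows $B_k\to0$. It holds with $\kappa=1$ for scalar models $B_k=b_kI$, and hence whenever $n=1$. By (H1), the set $X^*$ of minimizers is nonempty. We write $f^*=\min f$.

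**Lemma 3.1.** (See Lemma 4.3 and Theorem 4.1 in [18].) Under (H2), the solution of (1.2) satisfies

$$\mathrm{Pred}_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/M\}. \tag{3.1}$$

Moreover, $(B_k+\nu I)d_k=-g_k$ for some $\nu\ge0$, with $\nu=0$ if $\|d_k\|<\Delta_k$.

The second assertion gives $\|d_k\|\ge\min\{\Delta_k,\|g_k\|/M\}$. Under (H3) it also gives

$$\mathrm{Pred}_k\ge\tfrac12d_k^T(B_k+\nu I)d_k\ge\frac{\|g_k\|\,\|d_k\|}{2\kappa}. \tag{3.2}$$

It is convenient to compare $D_k$ with the average of constant weight,

$$A_0=f_0,\qquad A_{k+1}=\eta A_k+(1-\eta)f_{k+1}.$$

**Lemma 3.2.** Under (H1) and (H2), every inner cycle is finite, $f_k\to f^*$, and

$$f_k\le D_k\le A_k\le f_0,\qquad A_k-A_{k+1}\ge(1-\eta)c_0\,\mathrm{Pred}_k. \tag{3.3}$$

**Proof.** Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on the set of points within distance $\sup_\Omega\|\nabla f\|$ of $\Omega$. Put $\mu=\min\{1,1/M,(1-c_0)/\Lambda\}$.

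Suppose that the first part of (3.3) holds at $k$. If $\Delta_k\le\mu\|g_k\|$, then (3.1) gives

$$D_k-f(x_k+d_k)\ge\mathrm{Pred}_k-\tfrac12\Lambda\Delta_k^2\ge c_0\,\mathrm{Pred}_k.$$

So the inner cycle ends. The accepted step has $f_{k+1}\le D_k$, whence

$$f_{k+1}\le D_{k+1}\le\eta D_k+(1-\eta)f_{k+1}\le A_{k+1}.$$

Also $A_k-A_{k+1}=(1-\eta)(A_k-f_{k+1})\ge(1-\eta)c_0\,\mathrm{Pred}_k$. This proves (3.3) by induction.

The first radius of iteration $k\ge1$ is at least $\min\{1/M,\alpha_{k-1}\}\|g_k\|$, and only radii above $\mu\|g_k\|$ are rejected. Since the first radius of iteration $0$ is at least $\|g_0\|$, induction gives $\alpha_k\ge c_2\mu$. Hence $\mathrm{Pred}_k\ge\frac12c_2\mu\|g_k\|^2$, and (3.3) implies $g_k\to0$. By convexity, $f_k-f^*\le\|g_k\|\operatorname{diam}\Omega\to0$. ∎

The next lemma is where the product $\gamma\eta$ enters. It recovers a form of (1.4) for groups of consecutive steps, although individual steps may violate that condition.

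**Lemma 3.3.** Assume (H1)–(H3), and let $\eta=0$ or $\gamma\eta<1$. There is $\sigma\in(0,1)$, depending only on $c_0,\kappa,\eta,\gamma$, such that for every $N\ge1$ some $j<N$ satisfies

$$f_j-A_N\ge\sigma\|g_j\|\sum_{i=j}^{N-1}\|d_i\|. \tag{3.4}$$

**Proof.** Put $c=(1-\eta)c_0/(2\kappa)$. By (3.2) and (3.3),

$$A_k-A_{k+1}\ge c\,\|g_k\|\,\|d_k\|. \tag{3.5}$$

If $\eta=0$, take $j=N-1$ and $\sigma=c$.

Otherwise put $\lambda=(\gamma\eta)^{1/3}<1$ and $\sigma=c(1-\lambda)^2$. Choose $k$ to maximize $\lambda^{-k}\|d_k\|$ over $0\le k<N$. Then $\|d_i\|\le\lambda^{i-k}\|d_k\|$ for all $i<N$. Write $S_j=\sum_{i=j}^{N-1}\|d_i\|$. For $j\le k$, this bound and (2.4) give

$$S_j\le\frac{\lambda^{j-k}}{1-\lambda}\|d_k\|,\qquad \|g_j\|=\frac{\|d_j\|}{\alpha_j}\le\Big(\frac\gamma\lambda\Big)^{k-j}\|g_k\|.$$

Therefore

$$\eta^{k-j}\|g_j\|S_j\le\frac{\lambda^{k-j}}{1-\lambda}\|g_k\|\,\|d_k\|.$$

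Now $A_k$ is a convex combination of $f_0,\dots,f_k$ in which $f_j$ has weight at most $\eta^{k-j}$. If (3.4) failed for every $j\le k$, we would have

$$A_k-A_N<\sigma\sum_{j=0}^k\eta^{k-j}\|g_j\|S_j\le c\,\|g_k\|\,\|d_k\|.$$

This contradicts (3.5), because $A_N\le A_{k+1}$. ∎

**Lemma 3.4.** For $n\ge1$ and $\sigma\in(0,1]$ there is $\delta=\delta(n,\sigma)>0$ with the following property. Let $y_0,\dots,y_T\in\mathbb R^n$, where $T\ge1$. For $0\le i<T$, let unit vectors $u_i$ and numbers $\ell_i>0$ satisfy

$$\|y_{i+1}-y_i\|\le\ell_i,\qquad u_i^T(y_i-y_j)\ge\sigma\ell_i\quad(i<j\le T). \tag{3.6}$$

Then there are $k,i<T$ such that

$$u_i^T(y_k-y_i)+\sigma\ell_i\ge\delta\sum_{j<T}\ell_j. \tag{3.7}$$

**Proof.** For an interval $I\subset\{0,\dots,T-1\}$, put

$$L(I)=\sum_{i\in I}\ell_i,\qquad H(I)=\max_{k,i\in I}\big[u_i^T(y_k-y_i)+\sigma\ell_i\big],$$

with both equal to zero if $I$ is empty. The function $H$ is monotone under inclusion, and $H(I)\ge\sigma\ell_i$ for $i\in I$. We call the vectors $u_i$, $i\in I$, the *normals* of $I$.

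We prove the following statement for $m=0,\dots,n$.

> There are $\varepsilon_m\in(0,1)$ and $\delta_m\in(0,\sigma]$, depending only on $m$ and $\sigma$, such that $H(I)\ge\delta_mL(I)$ whenever all normals of $I$ lie within distance $\varepsilon_m$ of one subspace of dimension at most $m$.

The case $m=n$ is the lemma. For $m=0$, take $\varepsilon_0=1/2$ and $\delta_0=\sigma$, so that only the empty interval qualifies.

Assume the statement for $m-1$, and set

$$\varepsilon=\varepsilon_{m-1},\quad a=\frac{\delta_{m-1}}2,\quad p=\Big(\frac{a\varepsilon}{16m}\Big)^m,\quad \theta=\frac{ap}{56},\quad\varepsilon_m=\theta,\quad\delta_m=a\theta.$$

Note that $\theta\le\varepsilon/2$. Let the normals of a nonempty interval $I$ lie within $\theta$ of a subspace $V$, which we may take to have dimension exactly $m$. Let $P$ be the orthogonal projection onto $V$, and write $L=L(I)$.

*Division into blocks.* Call an interval *thin* if its normals lie within $\varepsilon$ of one subspace of dimension at most $m-1$. Scan $I$ from left to right and divide it into blocks, closing each block as soon as it ceases to be thin. Only the last block can be thin.

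Each block $J$ consists of a thin interval, possibly empty, and at most one further index. The induction hypothesis and $\delta_{m-1}\le\sigma$ therefore give

$$H(J)\ge aL(J). \tag{3.8}$$

If some block has $L(J)\ge\theta L$, then $H(I)\ge a\theta L$, as required. So assume that every block has $L(J)<\theta L$. The blocks that are not thin then have total length at least $L/2$.

*A set of separating directions for each block.* Let $J$ be a block that is not thin. Choose $k,i\in J$ attaining $H(J)$, and put $w_J=y_k$. For every $j>\max J$, (3.6) and (3.8) give

$$u_i^T(w_J-y_j)\ge aL(J),\qquad u_s^T(w_J-y_j)\ge u_s^T(w_J-y_s)\ge-L(J)\quad(s\in J). \tag{3.9}$$

Since $J$ is not thin and $\|u_s-Pu_s\|\le\varepsilon/2$, we can choose $s_1,\dots,s_m\in J$ successively so that each $Pu_{s_r}$ has distance at least $\varepsilon/2$ from the span of its predecessors. Define

$$U_J=\Big\{u_i+\sum_{r=1}^m\tau_ru_{s_r}:\ 0\le \tau_r\le\frac a{2m}\Big\}.$$

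Every $u\in U_J$ is a nonnegative combination of normals of $J$ with total weight at most $2$. Together with (3.9), this yields

$$\|u\|\le2,\qquad\|u-Pu\|\le2\theta,\qquad u^T(w_J-y_j)\ge\tfrac a2L(J)\quad(j>\max J). \tag{3.10}$$

The set $PU_J$ is a parallelepiped of $m$-dimensional volume at least $(a\varepsilon/(4m))^m$. It lies in the ball of radius $2$ in $V$, whose volume is at most $4^m$. So it fills at least a fraction $p$ of that ball.

*A direction shared by many blocks.* By averaging over the ball, we find $v\in V$ such that the non-thin blocks with $v\in PU_J$ have total length at least $pL/2$. List them in order as $J_1,\dots,J_t$, and write $w_r=w_{J_r}$. By (3.10),

$$v^T(w_r-w_{r+1})\ge\tfrac a2L(J_r)-2\theta\|w_r-w_{r+1}\|\qquad(r<t).$$

Since $\sum_{r<t}\|w_r-w_{r+1}\|\le L$ and $L(J_t)<\theta L$, summation gives

$$v^T(w_1-w_t)\ge\Big(\frac{ap}4-3\theta\Big)L. \tag{3.11}$$

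On the other hand, every $s\in J_t$ satisfies

$$u_s^T(w_1-w_t)=u_s^T(w_1-y_s)+u_s^T(y_s-w_t)\le H(I)+\theta L.$$

Writing $v=Pu$ with $u\in U_{J_t}$, we obtain

$$v^T(w_1-w_t)\le u^T(w_1-w_t)+2\theta L\le2H(I)+4\theta L. \tag{3.12}$$

By (3.11) and (3.12), $2H(I)\ge(ap/4-7\theta)L=apL/8$. Hence $H(I)\ge\delta_mL$, which completes the induction. ∎

**Theorem 3.5.** Assume (H1)–(H3), and let $\eta=0$ or $\gamma\eta<1$. Then the iterates of Algorithm 2.1 in $\mathbb R^n$ converge to a minimizer, and

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le K\max_{x\in\Omega}\operatorname{dist}(x,X^*), \tag{3.13}$$

where $K$ depends only on $n,c_0,\kappa,\eta,\gamma$.

**Proof.** Fix $N\ge1$. Apply Lemma 3.3 to $N$, then to the index it returns, and so on until the index $0$ is reached. This produces $0=k_0<k_1<\dots<k_T=N$. Put

$$y_i=x_{k_i},\qquad u_i=\frac{g_{k_i}}{\|g_{k_i}\|},\qquad\ell_i=\sum_{k_i\le k<k_{i+1}}\|d_k\|.$$

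By convexity and (3.4),

$$u_i^T(y_i-x)\ge\frac{f(y_i)-f(x)}{\|g_{k_i}\|}\ge\sigma\ell_i\qquad\text{whenever }f(x)\le A_{k_{i+1}}. \tag{3.14}$$

By (3.3), this applies to every $y_j$ with $j>i$ and to every minimizer. Thus (3.6) holds.

Take $k,i$ from Lemma 3.4, and let $z$ be the minimizer nearest to $y_k$. Then (3.7) and (3.14) give

$$\delta\sum_{j<N}\|d_j\|\le u_i^T(y_k-y_i)+u_i^T(y_i-z)\le\operatorname{dist}(y_k,X^*).$$

Letting $N\to\infty$ proves (3.13) with $K=1/\delta$. The limit is a minimizer by Lemma 3.2. ∎

**Remark.** The length bound uses the algorithm only through $f_k\le A_k$, (3.5) and, when $\eta>0$, (2.4). In particular, for convex $f$ with bounded level sets, every sequence satisfying (1.4) with $g_k\ne0$ has finite length. No KL inequality and no bound on the step sizes is needed.

With scalar models, the algorithm and Lemmas 3.1 and 3.2 carry over unchanged to a real Hilbert space, but Lemma 3.4 is no longer available. We use instead a Lyapunov function of the kind found in [17], followed by Opial's argument [19].

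**Theorem 3.6.** Let $f$ satisfy (H1) on a real Hilbert space, and let $B_k=b_kI$ with $0<b_k\le M$. If $\gamma\le\gamma_*$, then $x_k$ converges weakly to a minimizer.

**Proof.** Here $d_k=-\alpha_kg_k$. Put $E_k=A_k-f^*\ge0$. For $k\ge1$, the definition of $A_k$, and (3.2)–(3.3) with $\kappa=1$, give

$$(1-\eta)(f_k-f^*)=E_k-\eta E_{k-1},\qquad\frac{1-\eta}2\|g_k\|\,\|d_k\|\le\frac{E_k-E_{k+1}}{c_0}.$$

For $z\in X^*$, convexity gives $\langle g_k,x_k-z\rangle\ge f_k-f^*$. Hence

$$\frac{1-\eta}2\big(\|x_{k+1}-z\|^2-\|x_k-z\|^2\big)\le\alpha_k\Big[\frac{E_k-E_{k+1}}{c_0}-E_k+\eta E_{k-1}\Big]. \tag{3.15}$$

Let $W_k=\alpha_{k-1}(E_k/c_0+\gamma\eta E_{k-1})\ge0$. Since $\alpha_{k-1}\ge\alpha_k/\gamma$,

$$W_{k+1}-W_k\le\alpha_k\Big[\frac{E_{k+1}}{c_0}+\gamma\eta E_k-\frac{E_k}{\gamma c_0}-\eta E_{k-1}\Big]. \tag{3.16}$$

Put $V_k(z)=\frac{1-\eta}2\|x_k-z\|^2+W_k$. Adding (3.15) and (3.16) yields

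$$V_{k+1}(z)-V_k(z)\le\frac{\alpha_kE_k}{c_0}\Big[1-\frac1\gamma-c_0(1-\gamma\eta)\Big]\le0,$$

because the bracket increases with $\gamma$ and vanishes at $\gamma_*$. So $V_k(z)$ converges for every $z\in X^*$.

As $W_k$ does not depend on $z$, subtraction shows that $\langle x_k,z-z'\rangle$ converges for all $z,z'\in X^*$. The iterates are bounded, and their weak cluster points are minimizers by Lemma 3.2 and weak lower semicontinuity. Two such points $z,z'$ satisfy $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so they coincide. ∎

## 4. Failure of convergence

In this section $\eta_k\equiv\eta$. The parameters $c_0,c_1,c_2$ and $\Delta_0\ge\|g_0\|$ are arbitrary within the ranges of Step 1.

**Theorem 4.1.** Let $0<\eta<1$, and consider either of the following cases in one variable:

(a) $\gamma\ge1/\eta$ and $B_k=f''(x_k)$;

(b) $\gamma=\infty$, $B_0=1$ and $B_{k+1}=(g_{k+1}-g_k)/d_k$.

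In each case there is a coercive convex $f\in C^\infty(\mathbb R)$ such that, for all sufficiently large $x_0$, (H1)–(H3) hold, no step is rejected, and both $-1$ and $1$ are cluster points of the iterates.

**Proof.** *The function.* Let $1=b_0>b_1>\dots>0$ with $b_j\le\eta^j$. Put

$$z_j=(-1)^j\Big(1+\frac1{j+2}\Big),\qquad\rho_j=\frac1{2(j+4)^2},\qquad\psi_j(x)=b_j(x-z_{j+1}).$$

Let $I_0=[z_0-\rho_0,\infty)$ and $I_j=[z_j-\rho_j,z_j+\rho_j]$ for $j\ge1$. These intervals lie outside $[-1,1]$, and the gap between $I_{j+2}$ and $I_j$ has length at least $2\rho_j$.

By rescaling a fixed smooth step, choose a monotone $\chi_j\in C^\infty(\mathbb R)$ that equals $0$ on the side of this gap containing the origin and $1$ on the other side. Its derivatives satisfy $|\chi_j^{(m)}|\le C_m\rho_j^{-m}$. Define $f$ by

$$f(0)=0,\qquad f'=\sum_{j\ge0}\chi_j\,(\psi_j-\psi_{j+2}). \tag{4.1}$$

Since $b_j\le\eta^j$, the series and all its derivatives converge locally uniformly.

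For even $j$, the factor $\psi_j-\psi_{j+2}$ is positive and increasing on $[1,\infty)$. For odd $j$, it is negative and increasing on $(-\infty,-1]$. So every term of (4.1) is nondecreasing, and $f$ is convex. The function is coercive, vanishes on $[-1,1]$, and has bounded second derivative.

On $I_j$ the series telescopes to $f'=\psi_j$. In particular,

$$|x|\le2,\qquad|f'(x)|\le4b_j,\qquad0\le f(x)\le4b_j\qquad(x\in I_j,\ j\ge1). \tag{4.2}$$

*The first step.* For $x_0\in I_0$ we have $B_0=1$ in both cases. The step $-g_0$ is feasible and leads to $z_1$. Both $f_0$ and $\mathrm{Pred}_0$ equal $\frac12(x_0-z_1)^2$ up to an additive constant. So for large $x_0$ we have $r_0\ge c_0$ and $f_0\ge12$. As $f\ge0$, it follows that

$$D_k\ge12\eta^k\qquad\text{for all }k. \tag{4.3}$$

In one variable $c_3=1/B_{k+1}$, so the radius (2.2) always admits the full step $-g_{k+1}/B_{k+1}$.

*Case (a).* Take $b_j=\eta^j$. Suppose that $x_k=z_k$ and $\alpha_{k-1}=1/b_{k-1}$, as is true for $k=1$. Since $\gamma\alpha_{k-1}\ge1/b_k$, the cap also admits the Newton step. That step leads to $z_{k+1}$ and has multiplier $1/b_k$. By (4.2) and (4.3),

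$$\mathrm{Pred}_k=\tfrac12|g_k||d_k|\le8b_k\le D_k-f(z_{k+1}).$$

So the step is accepted, and $x_k=z_k$ for all $k\ge1$.

*Case (b).* Choose the $b_j$ so that $b_j\le\eta^{2j}$ and $4b_j\le\rho_jb_{j-1}$ for $j\ge1$. We show by induction that

$$x_{2j-1}=z_j,\qquad x_{2j}\in I_j,\qquad B_{2j}=b_j\qquad(j\ge1).$$

The full step from $x_{2j-2}\in I_{j-1}$ with model $b_{j-1}$ leads to $z_j$. The derivative changes sign along it, so $B_{2j-1}\ge b_{j-1}$. The next full step therefore has length at most $4b_j/b_{j-1}\le\rho_j$. It stays in $I_j$, where $f'$ is affine, and so $B_{2j}=b_j$.

These steps are accepted. Indeed, for $k\in\{2j-1,2j\}$, (4.2) and (4.3) give

$$\mathrm{Pred}_k\le8b_j,\qquad f(x_k+d_k)\le4b_j,\qquad D_k\ge12b_j.$$

In both cases the iterates pass through every $z_j$ with $j\ge1$, which proves the theorem. ∎

In one variable, every update that satisfies the secant equation reduces to (b). This includes the BFGS, SR1 and Barzilai–Borwein updates.

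**Theorem 4.2.** Let $0\le\eta<1$ and $\gamma>\gamma_*$. On every infinite-dimensional real Hilbert space there are a coercive convex $C^\infty$ function with Lipschitz gradient, a starting point, and models $B_k=b_kI$ with $0<b_k\le1$, for which the iterates do not converge weakly.

**Proof.** Choose $\beta$ with $\gamma_*<\beta<\min\{\gamma,1/\eta\}$. By (1.5), there is $\xi\in(0,1/2)$ such that

$$\frac{1-\xi^2}{1+2\xi^2}\cdot\frac{1-1/\beta}{1-\beta\eta}\ge c_0. \tag{4.4}$$

Let $e',e'',e_0,e_1,\dots$ be orthonormal, and put

$$z_k=e_k+(-1)^k\xi e',\qquad v_k=z_k-z_{k+1}.$$

Then $\|v_k\|^2=2+4\xi^2$, $\langle v_k,z_k\rangle=1+2\xi^2$, and $\langle v_k,z_j\rangle\le2\xi^2$ for $j\ne k$.

Mollify $\max\{t-3\xi^2,0\}$ to obtain a smooth convex $\phi$ with $\phi(t)=0$ for $t\le2\xi^2$ and $\phi(t)=t-3\xi^2$ for $t\ge4\xi^2$. Define

$$f(x)=\sum_{k\ge0}\beta^{-k}\phi(\langle v_k,x\rangle)+\tfrac12\langle e'',x\rangle^2+\phi\big(\|x-\langle e'',x\rangle e''\|-2\big).$$

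This function is convex and $C^\infty$ with Lipschitz gradient, and its last two terms make it coercive. Moreover,

$$f(z_k)=(1-\xi^2)\beta^{-k},\qquad\nabla f(z_k)=\beta^{-k}v_k.$$

Take $B_k=\beta^{-k}I$ and $x_0=z_0+Se''$. The first trial point is $z_1$, and $r_0\to1$ as $S\to\infty$. Fix $S$ so large that $r_0\ge c_0$ and

$$f_0\ge C:=\frac{(1-\eta)(1-\xi^2)}{1-\beta\eta}.$$

Suppose that $k\ge1$ and $x_j=z_j$ for $1\le j\le k$. Then $\alpha_{k-1}=\beta^{k-1}$. Also $D_k\ge C\beta^{-k}$, because $C=\beta\eta C+(1-\eta)(1-\xi^2)$.

Since $c_3=\beta^k\le\gamma\alpha_{k-1}$, the radius admits the full step $-v_k$, which leads to $z_{k+1}$. For this step,

$$\mathrm{Pred}_k=(1+2\xi^2)\beta^{-k},\qquad D_k-f(z_{k+1})\ge(1-\xi^2)\frac{1-1/\beta}{1-\beta\eta}\,\beta^{-k}.$$

By (4.4) it is accepted. Thus $x_k=z_k$ for all $k\ge1$, and $\langle x_k,e'\rangle=(-1)^k\xi$ does not converge. ∎

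The last example shows that Theorem 3.5 needs (H3), even when $\eta=0$. Here the term $4\|d_k\|$ in (2.2) keeps the trust region large.

**Theorem 4.3.** There are a coercive convex $f\in C^\infty(\mathbb R^2)$ and a starting point with the following property. For all $\eta\in[0,1)$ and $\gamma\ge4$, Algorithm 2.1 with $B_k=\nabla^2f(x_k)$ satisfies (H1) and (H2), accepts the full Newton step at every iteration, and does not converge.

**Proof.** Use coordinates $(s,t)$, and put $s_k=(-1)^k$ and $t_k=(2/3)^k$. Choose smooth functions as follows:

- $\chi$ is convex, vanishes on $[-2,2]$, and has $\chi''(s)=1$ for $|s|\ge3$;
- $\omega_k$ is supported in $[0.9t_k,1.1t_k]$ and equals $1$ near $t_k$;
- $Q_k$ has compact support and equals $\frac12(s-s_{k+1})^2$ on $[-3,3]$.

Define

$$f(s,t)=t^4+\chi(s)+\sum_{k\ge0}\epsilon_k\,\omega_k(t)^2Q_k(s),\qquad0<\epsilon_k\le t_k^4/4.$$

The supports of the $\omega_k$ are disjoint. If $\epsilon_k$ is small enough, then for $t\in[0.9t_k,1.1t_k]$ and all $s$,

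$$f_{tt}\ge t_k^2,\qquad f_{ss}\ge\epsilon_k\omega_k^2,\qquad f_{st}^2\le C_k\epsilon_k^2\omega_k^2,$$

where $C_k$ does not depend on $\epsilon_k$. Decrease $\epsilon_k$ further so that $C_k\epsilon_k\le t_k^2$ and the $k$th summand has $C^k$ norm at most $2^{-k}$. Then $f$ is $C^\infty$ and coercive, and its Hessian is positive semidefinite everywhere.

Near $(s_k,t_k)$ we have $f=t^4+\frac12\epsilon_k(s-s_{k+1})^2$. So the Hessian at that point is positive definite with norm at most $12$, and the Newton step $d_k$ leads to $(s_{k+1},t_{k+1})$. Along these points,

$$\mathrm{Pred}_k=\tfrac23t_k^4+2\epsilon_k\le\tfrac{65}{81}t_k^4+2\epsilon_k-2\epsilon_{k+1}=f_k-f_{k+1},$$

so $r_k\ge1$.

It remains to check that these steps are feasible. Their lengths $\|d_k\|=(4+t_k^2/9)^{1/2}$ decrease. Also $4t_k^3\le\|g_k\|\le4.1t_k^3$, which gives $\|g_k\|\le4\|g_{k+1}\|$. Start at $(s_0,t_0)$. Then $\Delta_0\ge4>\|d_0\|$, and (2.2)–(2.3) give $\Delta_{k+1}\ge\|d_k\|\ge\|d_{k+1}\|$. Hence $x_k=((-1)^k,(2/3)^k)$ for all $k$. ∎

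**Corollary 4.4.** Fix $c_0,c_1,c_2,\eta,\gamma$.

(i) For each $n\ge1$, all runs in $\mathbb R^n$ satisfying (H1)–(H3) converge if and only if $\eta=0$ or $\gamma\eta<1$. For the original method of [1], where $\gamma=\infty$, the condition is $\eta=0$.

(ii) In an infinite-dimensional real Hilbert space, all runs with scalar models satisfying (H1) and (H2) converge weakly if and only if $\gamma\le\gamma_*$.

**Proof.** Part (i) follows from Theorems 3.5 and 4.1(a). To extend the example to $n>1$, add $\frac12\|x'\|^2$ in the remaining variables, start at $x'=0$, and use $B_k=\eta^kI$. Part (ii) follows from Theorems 3.6 and 4.2. ∎

## 5. CONCLUSIONS

Under (H1)–(H3), the self-adaptive radius gives convergent iterates in $\mathbb R^n$ when it is paired with a monotone test. Any positive averaging weight removes this guarantee. Capping the growth of the step multiplier restores it exactly when $\gamma\eta<1$. For instance, $\gamma=4$ requires $\eta<1/4$, and $\eta=0.85$ requires $\gamma<20/17$. In infinite dimensions with scalar models, the threshold drops to $\gamma_*$ and depends on the acceptance parameter.

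The constant $K$ produced by Lemma 3.4 grows very rapidly with $n$, and we have not determined its best order.
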